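# LIMITS OF WASSERSTEIN AND FISHER–RAO SWITCHING FOR GAUSSIAN MIXTURES WITH MANY COMPONENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** When one Gaussian is fitted to a Gaussian target of condition number $\kappa$, switching from the Wasserstein to the Fisher–Rao flow reaches fixed accuracy in time $O(1+\log\kappa)$, however small the initial covariance. We show that this fails for mixtures with many components, even though the target is still Gaussian. In dimension 13, we construct a mixture of $O(\varepsilon^{-9})$ components, each equal to the target with one variance multiplied by $\varepsilon$. From this start, the Wasserstein flow needs time $\Omega(\kappa\log\varepsilon^{-1})$ and the Fisher–Rao flow needs time $\Omega(\varepsilon^{-1})$. For $K$ components in dimension $d\ge13$, with covariances between $\varepsilon$ and $1$ times that of the target and bounded means, put $\Gamma=\min\{\varepsilon^{-1},K^{1/d}\}$. When $\Gamma$ is large and at least $\kappa^2$, the best schedule shared by the components needs worst-case time $\Theta(\kappa\log\Gamma)$ to reach a small fixed error per dimension. The Wasserstein flow alone attains this order. For the discrete switched algorithm with exact statistics and polynomially many components, descent can require $\Omega(\kappa)$ iterations under the switching rule of Wu, Lai and Chen, and $\Omega(\kappa^{1/5})$ under arbitrary componentwise rules.

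## 1. Introduction

Variational inference (VI) replaces an intractable distribution by the closest member of a simple family, measured in reverse Kullback–Leibler (KL) divergence. Gaussian mixtures are an attractive family because adding components makes them more accurate while the updates stay explicit (Lin et al., 2019; Lambert et al., 2022; Arenz et al., 2023). Adding components also changes the optimization problem, and it is less clear which guarantees for a single Gaussian survive.

The two standard geometries have different weaknesses. Wasserstein dynamics are slow on ill-conditioned targets, while Fisher–Rao dynamics are slow to leave a small initial covariance. For one Gaussian and a Gaussian target, Wu et al. (2026) show that a short Wasserstein phase followed by Fisher–Rao avoids both. They build a switched Wasserstein–Fisher–Rao (WFR) algorithm for mixtures on this principle, and prove descent, stationarity and a one-step covariance bound for it. Whether the fast convergence also extends to mixtures is not settled there.

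This paper shows that it does not extend uniformly in the number of components. In both geometries, a small variance $s$ of a single Gaussian is expanded by an entropic force of order $1/s$. Thin components with different orientations, however, can add up to a density with bounded Fisher information, and the force on each of them is then only $O(1)$. The Wasserstein growth law $\dot s\asymp1$ becomes $\dot s=O(s)$, and the Fisher–Rao law $\dot s\asymp s$ becomes $\dot s=O(s^2)$.

All our results concern Gaussian targets and exact statistics. They are the following.

- *A lower bound for every schedule.* For $d\ge13$, we construct anisotropic initial mixtures on which Wasserstein has a logarithmic initialization delay and Fisher–Rao has a polynomial one. The bound covers every time-dependent combination of the two flows that is shared by the components.
- *A matching upper bound.* We prove a global convergence rate for the Wasserstein mixture flow from any initialization. With sufficiently many and sufficiently thin components, it matches the lower bound up to absolute constants. In that regime, switching does not improve the worst-case order.
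- *The switched algorithm.* With $O(\kappa^9)$ components, the rule of Wu et al. can need $\Omega(\kappa)$ iterations, provided that the run descends or its Fisher–Rao steps are below an absolute constant. All initial covariances already exceed the floor guaranteed by a Wasserstein step.
- *Componentwise rules.* A second example, with $O(\kappa^3)$ components, forces $\Omega(\kappa^{1/5})$ iterations on descending runs with arbitrary componentwise geometries, under the usual caps on the Wasserstein and weight stepsizes.

**Related work.** The closest results are Corollaries 3.2 and 3.3 and Proposition 4.5 of Wu et al. (2026), recalled below. Liero et al. (2026) analyze the WFR flow on single Gaussians, and Crucinio and Pathiraja (2025) study the order of the two flows in the space of all densities. The Wasserstein mixture flow is due to Lambert et al. (2022), and the Wasserstein forward–backward step to Diao et al. (2023).

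Recent lower bounds in terms of conditioning use one Gaussian and a non-Gaussian target. Lai and Chen (2026) obtain sharp Fisher–Rao rates in terms of an affine-invariant condition number, which equals one for every target considered here. Park et al. (2026) prove a $\kappa^{1-o(1)}$ bound for pointwise queries. For mixtures, Soletskyi et al. (2024) study mode collapse on multimodal targets. Our obstruction comes from the variational family alone, and it concerns the dynamics rather than query complexity.

Several ideas below have precedents. Logarithmically slow escape from a low-rank saddle is familiar from linear networks (Saxe et al., 2014). Our upper bound is related in spirit to analyses of overparameterized gradient EM (Xu et al., 2024; Zhou et al., 2025), which treat likelihood objectives with fixed covariances. The integration by parts in Lemma A.3 is the basic device of Malliavin calculus (Nualart, 2006).

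## 2. Mixture variational inference and Wasserstein–Fisher–Rao flows

2.1. **Problem setup and time scale.** The target is $\pi=\mathcal N(0,C_\star)$ on $\mathbb R^d$. We write $\mu_i(\cdot)$ for ordered eigenvalues and choose units so that $\mu_{\min}(C_\star)=1$ and $\mu_{\max}(C_\star)=\kappa$. For $q=\sum_{k=1}^Kw_kq_k$ with $q_k=\mathcal N(m_k,C_k)$, let $\mathcal F(q)=\mathrm{KL}(q\|\pi)$ and

$$g_k=\mathbb E_{q_k}\Big[\nabla\log\frac\pi q\Big],\qquad H_k=\mathbb E_{q_k}\Big[\nabla^2\log\frac\pi q\Big],\qquad \ell_k=\mathbb E_{q_k}\Big[\log\frac\pi q\Big].$$

A *schedule* is a pair of nonnegative, locally integrable functions $\lambda^{\mathsf W},\lambda^{\mathsf{FR}}$ of time. It defines the flow (Wu et al., 2026, equation (2.4))

$$\begin{aligned}\dot m_k&=(\lambda^{\mathsf W}I+\lambda^{\mathsf{FR}}C_k)g_k,\\ \dot C_k&=\lambda^{\mathsf W}(C_kH_k+H_kC_k)+\lambda^{\mathsf{FR}}C_kH_kC_k,\\ \dot w_k&=\lambda^{\mathsf{FR}}w_k\Big(\ell_k-\sum\nolimits_jw_j\ell_j\Big).\end{aligned}\tag{2.1}$$

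This is a nonnegative combination of two gradient flows, so $\mathcal F(q_t)$ is nonincreasing. We write $T_{\mathsf W}(t)=\int_0^t\lambda^{\mathsf W}$ and $T_{\mathsf{FR}}(t)=\int_0^t\lambda^{\mathsf{FR}}$.

A schedule is *normalized* if both functions are at most one. The pure flows are $(1,0)$ and $(0,1)$, which is the time scale of Wu et al. (2026, Section 3). Throughout, $c$ and $L$ denote small and large positive absolute constants, which may change between occurrences.

2.2. **The single-Gaussian benchmark.** Let $K=1$ and $0\prec C_0\preceq C_\star$, and switch from Wasserstein to Fisher–Rao at time $(\log2)/2$. Corollary 3.3 of Wu et al. (2026) gives

$$\mathcal F\big(q_{(\log2)/2+\log(2\kappa)+t}\big)\le e^{-2t}\Big(\tfrac12m_0^\top C_\star^{-1}m_0+\tfrac d4\Big).\tag{2.2}$$

The resulting time is logarithmic in $\kappa$ and independent of $C_0$. Both properties fail for mixtures.

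## 3. Limits of combining Wasserstein and Fisher–Rao

Our first result bounds the progress made with given amounts of time in each geometry. The instance does not depend on the schedule, so adaptive schedules are included.

**Theorem 3.1** (Lower bound for every schedule)**.** *There are absolute constants $\delta_0,L_0>0$ with the following property. Let $d\ge13$, $\kappa\ge1$ and $0<\varepsilon\le1/L_0$. There are a Gaussian target of condition number $\kappa$ and an equally weighted mixture $q_0$ with*

$$K=\lceil\varepsilon^{-3/2}\rceil^{6\lfloor(d-1)/12\rfloor}\le\varepsilon^{-d},\qquad m_{0,k}=0,\qquad\varepsilon C_\star\preceq C_{0,k}\preceq C_\star,\qquad\mathcal F(q_0)\le d/10,$$

*such that (2.1) is defined for all time under every schedule. Whenever*

$$\varepsilon\,e^{L_0T_{\mathsf W}(t)/\kappa}\,\big(1+T_{\mathsf{FR}}(t)\big)\le1/L_0,\tag{3.1}$$

*we have $\mathcal F(q_t)\ge\delta_0d$, and every component satisfies $\mu_{\min}(C_\star^{-1}C_{t,k})\le2\varepsilon e^{L_0T_{\mathsf W}(t)/\kappa}$.*

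For $d=13$, each initial component is the target squeezed along one direction. Fitted by itself, it would converge at the rate (2.2). The delay is caused entirely by the presence of the other components.

The next result shows that the Wasserstein delay cannot be longer.

**Theorem 3.2** (Global convergence of the Wasserstein mixture flow)**.** *For any Gaussian target and any finite initial mixture, set*

$$D_0=\sum\nolimits_kw_k\,\mathrm{KL}(q_{0,k}\|\pi),\qquad B=2d+\mathbb E_{q_0}[\theta^\top C_\star^{-1}\theta].$$

*The pure Wasserstein flow exists for all time and satisfies*

$$\mathcal F(q_t)\le\frac\kappa t\,\min\Big\{\frac{D_0}2,\ \log K+\frac{2\kappa B}t\Big\},\qquad t>0.$$

To compare the two theorems, consider all Gaussian targets of condition number $\kappa$ and all mixtures of at most $K$ components satisfying

$$\varepsilon C_\star\preceq C_{0,k}\preceq C_\star,\qquad m_{0,k}^\top C_\star^{-1}m_{0,k}\le d.$$

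For each instance, take the infimum over normalized schedules of the time needed to reach $\mathcal F<\delta_0d$. Let $T^\star$ be the supremum of this quantity over instances. Thus the schedule may be chosen with full knowledge of the instance.

**Corollary 3.3** (Worst-case time of the best schedule)**.** *Let $d\ge13$ and suppose $\Gamma:=\min\{\varepsilon^{-1},K^{1/d}\}\ge L$. Then*

$$c\,\kappa\log(1+\Gamma/\kappa)\le T^\star\le L\,\kappa\log\Gamma.$$

*The upper bound is achieved by the pure Wasserstein flow. If also $\Gamma\ge\kappa^2$, then $T^\star=\Theta(\kappa\log\Gamma)$.*

The proofs are in Appendix B. Table 1 summarizes the comparison. For a single Gaussian, switching removes both the factor $\kappa$ and the delay $\log\varepsilon^{-1}$. For mixtures, the best schedule pays their product.

TABLE 1. Worst-case time to reach $\mathcal F<\delta_0d$ in the class above, for $d\ge13$ and small $\varepsilon\le\kappa^{-2}$. The first column follows from Wu et al. (2026, Section 3).

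| Flow | $K=1$ | $K\ge\varepsilon^{-d}$ |
|---|---|---|
| Wasserstein | $O(\kappa)$ | $\Theta(\kappa\log\varepsilon^{-1})$ |
| Fisher–Rao | $O(\log\varepsilon^{-1})$ | $\Omega(\varepsilon^{-1})$ |
| Best normalized schedule | $O(1+\log\kappa)$ | $\Theta(\kappa\log\varepsilon^{-1})$ |

## 4. Lower bounds for the switched WFR algorithm

4.1. **Component and weight updates.** In Algorithm 1 of Wu et al. (2026), each component takes a Wasserstein step of size $\eta$ or a Fisher–Rao step of size $\tau$. With $\varphi_\eta(x)=\frac12(x+\sqrt{x^2+4\eta})$ and $U=I+\eta(H-C^{-1})$, these are

$$\begin{aligned}\mathsf W:&\quad m^+=m+\eta g,&&C^+=\varphi_\eta\big((UCU)^{1/2}\big)^2,\\ \mathsf{FR}:&\quad m^+=m+\tau Cg,&&C^+=\Big(C^{-1}-\frac\tau{1+\tau}H\Big)^{-1}.\end{aligned}\tag{4.1}$$

The eigenvalues of $C^+$ are then clipped to an interval $[\mu_-,\mu_+]$, and a nonpositive Fisher–Rao precision gives variance $\mu_+$. We allow any interval containing the initial spectra. The weights follow $w_k^+\propto w_ke^{\nu\ell_k}$.

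Throughout this section, $0<\eta\le1/2$ and $0<\nu\le1$. These are the caps in Appendix E and Theorem 4.3 of Wu et al., respectively. The Fisher–Rao stepsizes are unrestricted unless stated otherwise.

A discrete Wasserstein step lifts all variances to at least $\min\{\eta,\mu_+\}$ (Wu et al., 2026, Proposition 4.5). We therefore claim the factor $\log\varepsilon^{-1}$ only for flows. The factor $\kappa$ persists, because a variance of order one is still thin relative to a target variance $\kappa$.

4.2. **Synchronous switching.** Call a run *synchronous* if, at each iteration, all components use the same geometry and stepsize. These choices may be adaptive, and the geometry may change any number of times.

**Theorem 4.1** (Linear dependence on conditioning)**.** *Let $\kappa\ge L$, and take the instance of Theorem 3.1 with $d=13$ and $\varepsilon=1/\kappa$. It has $K=O(\kappa^9)$, $I\preceq C_{0,k}\preceq C_\star$ and $\mathcal F(q_0)\le1.1$. A synchronous run of length $N\le c\kappa$ has $\mathcal F(q_N)\ge c$ if either of the following holds:*

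(1) *$\mathcal F(q_n)\le1.2$ for all $n<N$, as in any descending run;*

(2) *all its Fisher–Rao stepsizes are at most $c$.*

*On this instance, with exact statistics, the componentwise switching rule and adaptive stepsizes of Wu et al. (2026, Section 4.3 and Appendix E) produce a synchronous run.*

4.3. **Arbitrary componentwise switching.** A randomized or label-dependent rule could break the symmetry behind Theorem 4.1. A second construction shows that polynomial dependence on $\kappa$ remains.

**Theorem 4.2** (Lower bound for componentwise rules)**.** *For every $\kappa\ge L$, there are a Gaussian target on $\mathbb R^5$ of condition number $\kappa$ and a mixture $q_0$ of at most $L\kappa^3$ centered components, with $I\preceq C_{0,k}\preceq2C_\star$ and $\mathcal F(q_0)\le L$, such that the following holds. Choose the geometry and stepsize of each component arbitrarily at each iteration, subject to the caps of Section 4.1. If $N\le c\kappa^{1/5}$ and $\mathcal F(q_n)\le\mathcal F(q_0)$ for all $n<N$, then*

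$$\mathcal F(q_N)\ge\max\{c,\ \mathcal F(q_0)-L/\kappa\}.$$

The proofs are in Appendices C and D.

## 5. Conclusions

The complementarity of the two geometries relies on a thin component producing large Fisher information. This link holds for one Gaussian and can fail for a mixture. With sufficiently many thin components, the worst-case time of the best shared schedule is $\Theta(\kappa\log\Gamma)$, the same order as without switching.

Our examples use many differently oriented components. They do not address the isotropic initializations or Monte Carlo estimates in the experiments of Wu et al. (2026). The exact order of $T^\star$ for fewer components and the optimal exponent in Theorem 4.2 remain open.

## Appendix

Appendix A constructs the thin mixture and bounds its Fisher information. Appendix B proves the results for flows. Appendices C and D treat synchronous and componentwise runs. In the lower bounds, $\varepsilon$ is always below a sufficiently small absolute constant.

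## Appendix A. Thin mixtures with bounded Fisher information

A.1. **Reduction to a standard Gaussian target.** For some $r<d$, our instances have

$$C_\star=\operatorname{diag}(\kappa I_r,I_{d-r}),\qquad m_k=0,\qquad C_k=\operatorname{diag}(\kappa\Sigma_k,I_{d-r}).$$

The function $\log(\pi/q)$ is even and depends only on the first $r$ coordinates. Hence $g_k=0$ and $H_k=\operatorname{diag}(\kappa^{-1}\widetilde H_k,0)$, where $\widetilde H_k$ is the statistic of $\sum_kw_k\mathcal N(0,\Sigma_k)$ for the target $\gamma=\mathcal N(0,I_r)$. The two problems have the same $\mathcal F$ and $\ell_k$.

Both (2.1) and (4.1) preserve this form. For the Wasserstein step, this uses $\varphi_\eta(1-\eta)=1$. The parameters $(w_k,\Sigma_k)$ follow the same dynamics for $\gamma$, with $\lambda^{\mathsf W}$, $\eta$ and $\mu_\pm$ divided by $\kappa$. All lower bounds are proved in this reduced problem.

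A.2. **A symmetric family.** Write points of $\mathbb R^{12}$ as $(x,y)$ with $x,y\in\mathbb R^6$. For $\phi$ in the torus $\mathbb T=(\mathbb R/2\pi\mathbb Z)^6$, let $R_\phi$ rotate each plane $(x_j,y_j)$ by the angle $\phi_j$. Put $u=(\mathbf 1/\sqrt6,0)$. Let $P_0,P_1,P_2$ be the orthogonal projections onto

$$\mathbb Ru,\qquad\{(x,0):\textstyle\sum_jx_j=0\},\qquad\{(0,y)\},$$

which have dimensions $d_0=1$, $d_1=5$ and $d_2=6$.

Let $M=\lceil\varepsilon^{-3/2}\rceil$, and let $\mathbb T_M\subset\mathbb T$ be the subgroup whose angles are multiples of $2\pi/M$. For $s\in(0,\infty)^3$, define

$$C_s=\sum_{i=0}^2s_iP_i,\qquad\rho_s=M^{-6}\sum_{\phi\in\mathbb T_M}\mathcal N(0,R_\phi C_sR_\phi^\top),\qquad F(s)=\mathrm{KL}(\rho_s\|\gamma).$$

Let $\bar\rho_s$ be the corresponding average over all of $\mathbb T$. The initial state is $s=(\varepsilon,1,1)$.

**Lemma A.1** (Symmetry)**.** *At $\rho_s$, all $\ell_\phi$ are equal, and $H_\phi=R_\phi(\sum_ih_iP_i)R_\phi^\top$ for scalars $h_i=h_i(s)$.*

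*Proof.* Invariance of $\rho_s$ and $\gamma$ under $\mathbb T_M$ shows that the $\ell_\phi$ agree and that $H_\phi=R_\phi H_0R_\phi^\top$. Permutations of the six planes and the reflections $y_j\mapsto-y_j$ preserve $C_s$, $\rho_s$ and $\gamma$, so they commute with $H_0$. The reflections make each $y$-axis an eigendirection. The permutations then make the $y$-block scalar and the $x$-block a combination of $I$ and $\mathbf 1\mathbf 1^\top$. □

**Lemma A.2** (Bounds from the objective)**.** *There are absolute constants $\alpha\in(0,1/2]$ and $\delta>0$, independent of $M$, such that whenever $s_0\le\alpha$:*

(1) *$F(s)\le1.2$ implies $s_1,s_2\in[\alpha,1/\alpha]$;*

(2) *$F(s)\ge\delta$.*

*Proof.* For $a,b\ge0$, let $\Psi(a,b)$ be the KL divergence of the law of $az_1^2+bz_2^2$ from $\chi_2^2$, where $z_1,z_2$ are independent standard normals. The variables $x_j^2+y_j^2$ are unchanged by $R_\phi$ and are independent under $\gamma$. Data processing and superadditivity of KL with respect to a product measure give

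$$F(s)\ge6\,\Psi\big((s_0+5s_1)/6,\ s_2\big).$$

The function $\Psi$ is lower semicontinuous. The variational formula for KL, with test function $r\mapsto r/4$, gives $\Psi(a,b)\ge(a+b)/4-\log2$. Thus $\{\Psi\le0.2\}$ is compact.

The differential entropy of $\chi_1^2$ is $\frac12(1+\log\pi-\gamma_{\mathrm E})$, where $\gamma_{\mathrm E}$ is Euler's constant. Hence

$$\Psi(0,b)=\frac b2-\log\frac b2-\frac{1+\log\pi-\gamma_{\mathrm E}}2\ge\frac{1+\gamma_{\mathrm E}-\log\pi}2>0.21.$$

So $\{\Psi\le0.2\}$ avoids both axes and lies in $[\alpha,1/(2\alpha)]^2$ for some $\alpha\le1/2$. Together with $s_0\le\alpha$, this proves (1).

If (2) failed, there would be a sequence of pairs $(s,M)$ with $s_0\le1/2$ and $F(s)\to0$. Pinsker's inequality would give, for every $t>0$,

$$\det(I+tC_s)^{-1/2}=\mathbb E_{\rho_s}e^{-t\|\theta\|^2/2}\longrightarrow(1+t)^{-6}.$$

The polynomials $\det(I+tC_s)$ would then converge coefficientwise to $(1+t)^{12}$. All eigenvalues of $C_s$ would tend to one, a contradiction. □

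A.3. **The Fisher information estimate.** Write $\mathcal I(\rho)=\mathbb E_\rho\|\nabla\log\rho\|^2$ and

$$\mathcal S=\{s:\ \varepsilon/2\le s_0\le\alpha,\ \ \alpha\le s_1,s_2\le1/\alpha\}.$$

Each component has Fisher information at least $1/s_0$. The next lemma shows that the mixture's is bounded.

**Lemma A.3** (Bounded forces)**.** *For $s\in\mathcal S$, we have $\mathcal I(\rho_s)\le L$ and $|h_i(s)|\le L$ for $i=0,1,2$. Moreover, $F(\varepsilon,1,1)\le1.1$.*

*Proof.* *The continuous average.* We trade a derivative in the thin direction for derivatives in the angles. Let $Z=(x,y)\sim\mathcal N(0,C_s)$, and let $\phi$ be independent and uniform on $\mathbb T$. Then $X=R_\phi Z$ has law $\bar\rho_s$.

Fix a unit vector $e$ and $f\in C_c^\infty(\mathbb R^{12})$, and put $G(\phi,Z)=f(R_\phi Z)$. Let $J_jZ$ equal $(-y_j,x_j)$ in plane $j$ and zero elsewhere. Then

$$\partial_ef(X)=\langle R_\phi^\top e,\nabla_ZG\rangle,\qquad\partial_{\phi_j}G=\langle J_jZ,\nabla_ZG\rangle.$$

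Define

$$\beta_j=-\sqrt6\,\langle R_\phi^\top e,u\rangle\frac{y_j}{\|y\|^2},\qquad v=R_\phi^\top e-\sum_j\beta_jJ_jZ.$$

Since $\langle J_jZ,u\rangle=-y_j/\sqrt6$, we have $v\perp u$. Also $\partial_ef(X)=\sum_j\beta_j\partial_{\phi_j}G+\langle v,\nabla_ZG\rangle$. Integration by parts in $(\phi,Z)$ gives

$$\mathbb E\,\partial_ef(X)=\mathbb E[f(X)\,\Xi],\qquad\Xi=-\sum_j\partial_{\phi_j}\beta_j-\operatorname{div}_Zv+\langle v,C_s^{-1}Z\rangle.$$

The singularity at $y=0$ contributes nothing, because the boundary term on $\|y\|=r$ is $O(r^4)$.

As $v\perp u$, the last term of $\Xi$ does not involve $1/s_0$. We also have $|\partial_{\phi_j}\beta_j|\le L/\|y\|$, $\|v\|\le L\|Z\|/\|y\|$ and $|\operatorname{div}_Zv|\le L\|Z\|/\|y\|^2$. Consequently

$$|\Xi|\le L(1+\|Z\|)^3\|y\|^{-2}.$$

Since $\|y\|^{-4}$ is locally integrable in $\mathbb R^6$, we get $\mathbb E\,\Xi^2\le L$ uniformly on $\mathcal S$. By duality, $\|\partial_e\log\bar\rho_s\|_{L^2(\bar\rho_s)}\le L$. Hence $\mathcal I(\bar\rho_s)\le L$.

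*Passing to the grid.* A uniform point of $\mathbb T$ is the sum of a uniform point of $\mathbb T_M$ and an independent uniform $\omega\in[-\pi/M,\pi/M]^6$. Joint convexity of KL gives

$$\mathrm{KL}(\rho_s\|\bar\rho_s)\le\tfrac12\,\mathbb E_\omega\big[\operatorname{Tr}(R_\omega C_s^{-1}R_\omega^\top C_s)-12\big]\le\frac L{M^2s_0}.\tag{A.1}$$

Indeed, the bracket is nonnegative, vanishes at $\omega=0$, and has second derivatives bounded by $L/s_0$.

For $\rho\in\{\rho_s,\bar\rho_s\}$,

$$\Delta\sqrt\rho=\sqrt\rho\,\Big(\frac{\Delta\rho}{2\rho}-\frac{\|\nabla\rho\|^2}{4\rho^2}\Big).$$

The ratios $\Delta\rho/\rho$ and $\nabla\rho/\rho$ are conditional expectations of the same ratios for the components, whose covariances dominate $s_0I$. Jensen's inequality therefore gives $\|\Delta\sqrt\rho\|_{L^2}\le L/s_0$.

Put $\chi=\sqrt{\rho_s}-\sqrt{\bar\rho_s}$, so that $\|\chi\|_{L^2}^2\le\mathrm{KL}(\rho_s\|\bar\rho_s)$. By Plancherel's theorem and (A.1),

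$$\|\nabla\chi\|_{L^2}^2\le\|\chi\|_{L^2}\|\Delta\chi\|_{L^2}\le\frac L{Ms_0^{3/2}}\le L.$$

Since $\mathcal I(\rho)=4\|\nabla\sqrt\rho\|_{L^2}^2$, this proves $\mathcal I(\rho_s)\le L$.

*The forces.* Let $\psi=\log(\rho_s/\gamma)$. A $\mathbb T_M$-invariant function has the same mean under each component as under $\rho_s$. Thus

$$\mathbb E\|\nabla\psi(Z)\|^2\le L,\qquad h_0+5h_1+6h_2=-\mathbb E_{\rho_s}\Delta\psi=\mathcal I(\rho_s)-12.\tag{A.2}$$

For $i=1,2$ and a unit vector $e$ in the range of $P_i$, Gaussian integration by parts gives $h_i=-s_i^{-1}\mathbb E[\langle e,Z\rangle\partial_e\psi(Z)]$. The first part of (A.2) bounds $h_1$ and $h_2$. The second then bounds $h_0$.

*The initial value.* For $0\prec C,C'\preceq I$, Gaussian integration gives

$$\int\frac{\mathcal N(0,C)\,\mathcal N(0,C')}\gamma=\det\big(I-(I-C)(I-C')\big)^{-1/2}.$$

At $s=(\varepsilon,1,1)$, it follows that $\int\bar\rho_s^2/\gamma\le\mathbb E(1-\xi^2)^{-1/2}$, where $\xi=\frac16\sum_j\cos\phi_j$. Now

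$$1-\xi^2\ge\frac16\sum_j\sin^2\phi_j\ge\prod_j|\sin\phi_j|^{1/3},\qquad\mathbb E|\sin\phi_j|^{-1/6}\le\int_0^1t^{-1/6}\,\mathrm dt=\frac65.$$

Hence $\mathrm{KL}(\bar\rho_s\|\gamma)\le\log\int\bar\rho_s^2/\gamma\le6\log(6/5)<1.095$. Since $\bar\rho_s/\gamma$ is $\mathbb T$-invariant, (A.1) yields

$$F(s)=\mathrm{KL}(\rho_s\|\bar\rho_s)+\mathrm{KL}(\bar\rho_s\|\gamma)\le L\varepsilon^2+1.095\le1.1.\qquad\square$$

## Appendix B. Proofs for the mixture flows

B.1. **The lower bound.**

*Proof of Theorem 3.1.* First consider one block of twelve coordinates. By Lemma A.1 and uniqueness of solutions, the reduced flow remains in the family $\rho_s$, and

$$\dot s_i=\big(2\lambda^{\mathsf W}/\kappa+\lambda^{\mathsf{FR}}s_i\big)s_ih_i(s).$$

Along it, $F\le1.1$. Since $F(s)\ge\mathrm{KL}(\mathcal N(0,C_s)\|\gamma)-6\log M$, this sublevel set is compact in $(0,\infty)^3$. The solution is therefore global.

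Let $\sigma=\max\{s_0,\varepsilon\}$. Until $s_0$ first reaches $\alpha$, Lemma A.2 gives $s\in\mathcal S$ whenever $s_0\ge\varepsilon$. By Lemma A.3, there is an absolute constant $L_1$ such that, almost everywhere on this time interval,

$$\dot\sigma\le L_1\big(\lambda^{\mathsf W}/\kappa+\lambda^{\mathsf{FR}}\sigma\big)\sigma.$$

Equivalently, $\frac{\mathrm d}{\mathrm dt}\big(e^{L_1T_{\mathsf W}/\kappa}/\sigma\big)\ge-L_1\lambda^{\mathsf{FR}}e^{L_1T_{\mathsf W}/\kappa}$. Integrating gives

$$\frac1{\sigma(t)}\ge\frac{e^{-L_1T_{\mathsf W}(t)/\kappa}}\varepsilon-L_1T_{\mathsf{FR}}(t).$$

Take $L_0\ge\max\{2L_1,4/\alpha\}$, large enough that $\varepsilon\le1/L_0$ meets the earlier smallness requirements. Under (3.1),

$$\sigma(t)\le2\varepsilon e^{L_0T_{\mathsf W}(t)/\kappa}\le\alpha/2.$$

The left side of (3.1) is nondecreasing in $t$, so $s_0$ cannot reach $\alpha$ while (3.1) holds. Lemma A.2 then gives $F\ge\delta$.

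For general $d$, put $b=\lfloor(d-1)/12\rfloor\ge d/24$, and use $\rho_s^{\otimes b}$ with $r=12b$. The log density ratio is a sum over blocks. Hence every $H_k$ is block diagonal, all $\ell_k$ agree, and each block follows the flow just analyzed. The objective is $bF(s)$, which proves the claims with $\delta_0=\delta/24$. Finally, $K=M^{6b}\le\varepsilon^{-12b}\le\varepsilon^{-d}$. □

B.2. **The upper bound.** We use the HWI inequality of Otto and Villani (2000): for the standard Gaussian $\gamma$ and a smooth density $\rho$ with finite second moment,

$$\mathrm{KL}(\rho\|\gamma)\le W_2(\rho,\gamma)\sqrt J-\tfrac12W_2^2(\rho,\gamma),\qquad J=\mathbb E_\rho\|\nabla\log(\rho/\gamma)\|^2.$$

In particular, $2\,\mathrm{KL}\le J$ and $\mathrm{KL}^2\le W_2^2J$.

*Proof of Theorem 3.2.* Let $A=C_\star^{-1}$, $\psi=\log(q/\pi)$ and $D=\sum_kw_k\mathrm{KL}(q_k\|\pi)$. The weights are constant. The fields

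$$v_k=\nabla\log(q_k/\pi)=Am_k+(A-C_k^{-1})(\theta-m_k)$$

are affine and satisfy $\sum_kw_kq_kv_k=q\nabla\psi$. Gaussian integration by parts gives

$$\begin{aligned}\dot D&=\sum_kw_k\Big(m_k^\top Ag_k+\operatorname{Tr}\big[(A-C_k^{-1})C_kH_k\big]\Big)\\&=-\sum_kw_k\mathbb E_{q_k}\langle v_k,\nabla\psi\rangle=-\mathbb E_q\|\nabla\psi\|^2.\end{aligned}$$

For fixed positive weights, the sublevel sets of $D$ are compact, so the flow is global.

Similarly, $S=\mathbb E_q[\theta\theta^\top]$ satisfies

$$\dot S=-\mathbb E_q[\nabla\psi\,\theta^\top+\theta\,\nabla\psi^\top]=2I-AS-SA.$$

Thus $S_t=e^{-At}S_0e^{-At}+C_\star(I-e^{-2At})$, and $\operatorname{Tr}(AS_t)\le\operatorname{Tr}(AS_0)+d$.

Apply HWI to the image of $q_t$ under $A^{1/2}$. The independent coupling gives $W_2^2\le B$, and $J=\mathbb E_q[\nabla\psi^\top C_\star\nabla\psi]\le-\kappa\dot D$. Therefore

$$-\kappa\dot D\ge\max\{2\mathcal F,\ \mathcal F^2/B\}.\tag{B.1}$$

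Since $\mathcal F$ is nonincreasing and $D\ge0$, the first bound gives

$$\mathcal F(q_t)\le\frac{\kappa D(t')}{2(t-t')},\qquad0\le t'<t.$$

Taking $t'=0$ proves one half of the theorem.

For the other half, $q\ge w_kq_k$ implies $\mathcal F\ge D-\log K$. By (B.1), $Y=D-\log K$ satisfies $\dot Y\le-Y^2/(\kappa B)$ while it is positive. Hence $D(t')\le\log K+\kappa B/t'$. Take $t'=t/2$. □

*Proof of Corollary 3.3.* In the stated class, $D_0\le\frac d2(1+\log\varepsilon^{-1})$ and $B\le4d$. Theorem 3.2 gives $\mathcal F(q_t)<\delta_0d$ at $t=L\kappa\log\Gamma$.

For the lower bound, apply Theorem 3.1 with $1/\Gamma$ in place of $\varepsilon$. This instance belongs to the class. Put $x=\Gamma/\kappa$ and $t=\kappa\log(1+x)/(2L_0)$. Using $\sqrt{1+x}\,\log(1+x)\le x$, we find

$$\Gamma^{-1}e^{L_0t/\kappa}(1+t)\le\frac{\sqrt{1+\Gamma}}\Gamma+\frac1{2L_0}\le\frac1{L_0}$$

for large $\Gamma$. So (3.1) holds up to time $t$ for every normalized schedule. If $\Gamma\ge\kappa^2$, then $\log(1+x)\ge\frac12\log\Gamma$. □

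## Appendix C. Synchronous discrete updates

Clipping places each new eigenvalue between its old and unclipped values, so it can only reduce the displacements estimated below.

**Lemma C.1** (Displacement of a Wasserstein step)**.** *If $C\succeq\eta I$, the Wasserstein step satisfies*

$$\big|\sqrt{\mu_i(C^+)}-\sqrt{\mu_i(C)}\big|\le\eta\|HC^{1/2}\|_{\mathrm{op}}.$$

*Proof.* Before clipping, the numbers $\sqrt{\mu_i(C^+)}$ are the images under $\varphi_\eta$ of the singular values of

$$UC^{1/2}=(C^{1/2}-\eta C^{-1/2})+\eta HC^{1/2}.$$

The first summand is positive semidefinite. The function $\varphi_\eta$ is increasing and 1-Lipschitz, and $\varphi_\eta(x-\eta/x)=x$ for $x>0$. Weyl's inequality for singular values finishes the proof. □

*Proof of Theorem 4.1.* By Lemma A.1, a synchronous step preserves the family $\rho_s$ and its equal weights. The reduced Wasserstein stepsize is at most $\varepsilon/2$. Write $\xi_i=s_i^+/s_i-1$.

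Suppose that $s_0\in[\varepsilon/2,2\varepsilon]$ and $F(s)\le1.2$. Then $s\in\mathcal S$ and $|h_i|\le L$. For a Wasserstein step, Lemma C.1 applied in each common eigendirection gives $|\xi_i|\le L\varepsilon$ for all $i$. For a Fisher–Rao step, the unclipped update is

$$s_0^+=\frac{s_0}{1-\frac\tau{1+\tau}s_0h_0},$$

so $|\xi_0|\le L\varepsilon$ for every $\tau>0$. Under hypothesis (1), induction gives $s_0\in[\varepsilon/2,2\varepsilon]$ up to iteration $N\le c/\varepsilon$. Lemma A.2 yields $F\ge\delta$.

Under hypothesis (2), we add the bound $F\le1.2$ to the induction. Let $\psi=\log(\rho_s/\gamma)$ and $n_s=\mathcal N(0,C_s)$. Joint convexity and invariance give

$$F(s^+)=\mathrm{KL}(\rho_{s^+}\|\rho_s)+\mathbb E_{\rho_{s^+}}\psi\le\mathrm{KL}(n_{s^+}\|n_s)+\mathbb E_{n_{s^+}}\psi.$$

This is a special case of the separable bound of Wu et al. (2026, Proposition 4.1). By (A.2) and the Gaussian Poincaré inequality, $\operatorname{Var}_{n_s}\psi\le L$.

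In standardized coordinates, $n_{s^+}/n_s$ depends only on $\xi$. It is a smooth $L^2(n_s)$-valued function on $[-1/2,1/2]^3$, and its first-order Taylor remainder has mean zero. For $\xi$ in this cube, Cauchy–Schwarz therefore gives

$$F(s^+)-F(s)\le-\frac12\sum_id_is_ih_i\xi_i+L\|\xi\|^2.$$

A Wasserstein step thus increases $F$ by at most $L\varepsilon$. In a Fisher–Rao step with $\tau\le c$, each $\xi_i$ is zero or has the sign of $h_i$, and $|\xi_i|\le2\tau s_i|h_i|\le1/2$. Then $s_ih_i\xi_i\ge\xi_i^2/(2\tau)$, so $F$ does not increase. Hence $F\le1.1+LN\varepsilon\le1.2$ throughout, which closes the induction.

Finally, the components and their statistics are conjugate under orthogonal maps that fix the target. The switching scores and adaptive stepsizes of Wu et al. are invariant under such maps, and the cap on the number of Wasserstein steps is common to all components. Their run is therefore synchronous. Its Wasserstein steps are at most $1/(2\|C_\star^{-1}\|_{\mathrm{op}})=1/2$. □

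## Appendix D. Componentwise discrete updates

Here $r=4$ and $\varepsilon=1/\kappa$. We replace symmetry of the run by comparison with a fixed density. Descent keeps the mixture close to that density, and closeness keeps every component's update small.

D.1. **The reference density and the initial mixture.** Average the singular Gaussians $\mathcal N(0,\frac43(I-uu^\top))$ over $u$ uniform on $S^3$. The result is radial with $\|\theta\|^2\sim\frac43\chi_3^2$, so its density is

$$q_\circ(\theta)\propto\|\theta\|^{-1}e^{-3\|\theta\|^2/8}.$$

Let $C$ have eigenvalues $a_0\le\dots\le a_3$, and put $Q=\sum_ia_iz_i^2$ with $z$ standard normal. Define

$$\Phi(C)=\mathbb E_{\mathcal N(0,C)}\log\frac{q_\circ}\gamma=\frac18\sum_ia_i-\frac12\mathbb E\log Q+\text{const}.$$

Then $2\partial_{a_i}\Phi=\frac14-b_i$, where $b_i=\mathbb E[z_i^2/Q]$.

At $a=(0,\frac43,\frac43,\frac43)$, the value of $\Phi$ is $\Phi_\circ=\mathrm{KL}(q_\circ\|\gamma)>0$. There $b_1=b_2=b_3=\frac14$, and $b_0=\frac34$ because $\mathbb E[1/\chi_3^2]=1$. Concavity of the logarithm gives $\Phi(C)\ge\Phi_\circ-a_0/4$. Every mixture of centered components therefore satisfies

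$$\mathcal F(q)\ge\mathrm{KL}(q\|q_\circ)+\Phi_\circ-\frac14\sum_kw_k\mu_{\min}(C_k).\tag{D.1}$$

Let $\{u_k\}$ be a maximal $\varepsilon$-separated subset of $S^3$, and let $w_{0,k}$ be the normalized measure of the Voronoi cell of $u_k$. Then $w_{0,k}\ge c\varepsilon^3$ and $K\le L\varepsilon^{-3}$. Set

$$q_0=\sum_kw_{0,k}\,\mathcal N(0,C_{u_k}),\qquad C_u=\tfrac43(I-uu^\top)+\varepsilon I.$$

The average over all $u$ is $\bar q=q_\circ*\mathcal N(0,\varepsilon I)$. Convolution does not decrease entropy, so $\mathcal F(\bar q)\le\Phi_\circ+2\varepsilon$.

The Gaussian KL formula gives $\mathrm{KL}(\mathcal N(0,C_u)\|\mathcal N(0,C_{u'}))\le L\|u-u'\|^2/\varepsilon$. By joint convexity, $\mathrm{KL}(q_0\|\bar q)\le L\varepsilon$. Since $\bar q/\gamma$ is radial and $\|\theta\|$ has the same law under $q_0$ and $\bar q$,

$$\mathcal F(q_0)=\mathrm{KL}(q_0\|\bar q)+\mathcal F(\bar q)\le\Phi_\circ+L\varepsilon.\tag{D.2}$$

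D.2. **Uniform control of the component statistics.** Call a mixture with these labels *trapped* if every component is centered and satisfies

$$\varepsilon/2\le a_0\le2\varepsilon,\qquad\Delta:=\max_{1\le i\le3}\Big|\frac1{a_i}-\frac34\Big|\le\varepsilon^{1/5},\qquad w_k\ge w_{0,k}/2.$$

For such a component, all $b_i\le L$. Put $\Lambda=\log\varepsilon^{-1}$ and $\zeta=\varepsilon^{1/4}\Lambda^3$, so that $\zeta=o(\varepsilon^{1/5})$.

**Lemma D.1.** *If $q$ is trapped and $\mathcal F(q)\le\mathcal F(q_0)$, then for every $k$, in an eigenbasis of $C_k$,*

$$H_k=\operatorname{diag}(b_i-\tfrac14)+C_k^{-1/2}E_kC_k^{-1/2},\qquad\|E_k\|_{\mathrm{op}}\le\zeta,\qquad|\ell_k+\Phi_\circ|\le L\varepsilon^{1/5}.$$

*Proof.* By (D.1) and (D.2),

$$\int(\sqrt q-\sqrt{q_\circ})^2\le\mathrm{KL}(q\|q_\circ)\le L\varepsilon.$$

Let $f=\log(q/q_\circ)$. The bounds $c\varepsilon^3q_k\le q\le L\varepsilon^{-1/2}$ give

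$$|f(\theta)|\le L\big(\Lambda+\theta^\top C_k^{-1}\theta+\big|\log\|\theta\|\big|\big),\qquad\|f\|_{L^4(q_k)}\le L\Lambda.$$

The set $\mathcal A=\{\theta^\top C_k^{-1}\theta\le\Lambda^2,\ \|\theta\|\ge\varepsilon\}$ has $q_k(\mathcal A^c)\le L\varepsilon^3$. On $\mathcal A$ we have $|f|\le L\Lambda^2$, and hence $f^2\le L\Lambda^4(e^{f/2}-1)^2$. Since $C_k^{-1}\succeq(\frac34-\Delta)I$, we also have on $\mathcal A$

$$q_k/q_\circ\le L\varepsilon^{-1/2}\|\theta\|e^{\Delta\|\theta\|^2/2}\le L\Lambda\varepsilon^{-1/2}.$$

Using Cauchy–Schwarz on $\mathcal A^c$, we obtain

$$\mathbb E_{q_k}f^2\le L\Lambda^5\varepsilon^{-1/2}\int(\sqrt q-\sqrt{q_\circ})^2+L\Lambda^2\varepsilon^{3/2}\le\zeta^2/2.$$

Gaussian integration by parts gives

$$C_k^{1/2}H_kC_k^{1/2}=-\mathbb E\big[(zz^\top-I)\log(q/\gamma)(C_k^{1/2}z)\big].$$

Split $\log(q/\gamma)=\log(q_\circ/\gamma)+f$. The first term contributes $-2\nabla\Phi(C_k)=\operatorname{diag}(b_i-\frac14)$ to $H_k$. The second defines $E_k$, whose operator norm is at most $\sqrt2\|f\|_{L^2(q_k)}\le\zeta$.

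Finally, $\ell_k=-\Phi(C_k)-\mathbb E_{q_k}f$. The bound on the $b_i$ gives $|\Phi(C_k)-\Phi_\circ|\le L\varepsilon^{1/5}$. □

D.3. **Persistence of the trap.**

*Proof of Theorem 4.2.* Consider one step from a mixture satisfying the hypotheses of Lemma D.1.

*Wasserstein step.* The reduced stepsize is at most $\varepsilon/2\le a_0$, and $\|H_kC_k^{1/2}\|_{\mathrm{op}}\le L\zeta/\sqrt\varepsilon$. By Lemma C.1, each $\sqrt{a_i}$ changes by at most $L\zeta\sqrt\varepsilon$. Thus

$$|\log(a_0^+/a_0)|\le L\zeta,\qquad\Delta^+\le\Delta+L\zeta\sqrt\varepsilon.$$

*Fisher–Rao step.* Put $\vartheta=\tau/(1+\tau)\in(0,1)$ and $p_i=1/a_i$. In the positive semidefinite order, the unclipped new precision lies between the two matrices

$$\operatorname{diag}\big((1\pm\vartheta\zeta)p_i+\vartheta(\tfrac14-b_i)\big).\tag{D.3}$$

For $i\ge1$, setting $a_0$ to zero changes $b_i$ by at most $L\varepsilon$, again because $\mathbb E[1/\chi_3^2]<\infty$. At $a_0=0$,

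$$b_i=\mathbb E\Big[\omega_i^2\Big/\sum\nolimits_{j=1}^3\omega_j^2/p_j\Big],\qquad\omega\text{ uniform on }S^2.$$

This is smooth near $p_1=p_2=p_3=\frac34$, where its Jacobian is $\mathbb E[\omega_i^2\omega_j^2]=(1+2\delta_{ij})/15$. The matrix with entries $\delta_{ij}-\vartheta(1+2\delta_{ij})/15$ has absolute row sums $1-\vartheta/15$.

Since $\Delta^2+\varepsilon\le\zeta$, Taylor's theorem places the last three entries of both matrices (D.3) within $(1-\vartheta/15)\Delta+L\vartheta\zeta$ of $\frac34$. Their first entries are $p_0(1+O(\zeta))$. Monotonicity of ordered eigenvalues gives

$$|\log(a_0^+/a_0)|\le L\zeta,\qquad\Delta^+\le\max\{\Delta,\ 15L\zeta\}.$$

Both bounds survive clipping.

*Weights.* Lemma D.1 and $\nu\le1$ give $|\log(w_k^+/w_k)|\le L\varepsilon^{1/5}$.

Initially $a_0=\varepsilon$ and $\Delta\le\varepsilon$. After $n$ such steps, whichever geometries were chosen, every component therefore satisfies

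$$|\log(a_0/\varepsilon)|\le Ln\zeta,\qquad\Delta\le L\zeta(1+n\sqrt\varepsilon),\qquad|\log(w_{n,k}/w_{0,k})|\le Ln\varepsilon^{1/5}.$$

For $n\le c\varepsilon^{-1/5}$, these inequalities imply that $q_n$ is trapped. By induction, using $\mathcal F(q_n)\le\mathcal F(q_0)$ for $n<N$, the mixture $q_N$ is trapped. Then (D.1) gives $\mathcal F(q_N)\ge\Phi_\circ-\varepsilon/2$. This is at least $\Phi_\circ/2$, and by (D.2) it is at least $\mathcal F(q_0)-L\varepsilon$. □
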